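# The cost of flexible transformations under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems, Rutten, Crommen and Van Keilegom (2024) estimate causal effects under dependent censoring by transforming each latent time separately and assuming jointly normal errors. The transformations then compete with the correlation to explain the shape of the data. We quantify this competition for two latent times. With Yeo–Johnson transformations, the Fisher information is nonsingular at every parameter value. We then give each transformation $d$ polynomial shape parameters and suppose that the true transformations are linear. For almost all baseline parameters, small regression coefficients $B$ and mild administrative censoring, the information for the correlation has order $\exp\{-(\omega+o(1))\sqrt d\}+|B|^2$, with $\omega$ explicit. Marginal survival probabilities inherit this loss, whereas the variance of the standardized causal effect stays bounded. Without regressors, detecting a fixed nonzero correlation takes far more data than the information suggests. The logarithm of the required sample size has order $d^{2/3}$ under complete follow-up, and $d^{4/5}$ when follow-up ends at a fixed time.

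## 1 Introduction

This paper asks how much flexibility a model for dependent censoring can afford. Consider a job training study in which the time until employment $T^1$ may be censored by a related drop-out time $T^2$, and participation $Z$ is self-selected. Willems et al. (2024) handle self-selection with a control function and dependence with correlated normal errors. To make normality credible, they give each latent time its own Yeo–Johnson transformation.

A correlation skews the observed times, and so does a transformation. With one shape parameter per time, the two can be told apart. With arbitrary transformations and no regressors, they cannot (Tsiatis, 1975). What happens in between, with $d$ shape parameters, and does the causal effect suffer?

We answer this for two latent times and polynomial transformations, when the true transformations are linear. The results thus measure the price of guarding against non-normality that is in fact absent.

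First, we find the exact exponential rate at which the Fisher information for the correlation vanishes, for almost all baseline parameters and mild administrative censoring. It decays like $e^{-\omega\sqrt d}$ until it reaches the squared size of the regression coefficients, which we take to be small. The constant $\omega$ involves the first complex zero of the normal distribution function. The standardized causal effect escapes this loss.

Second, we show that this calculation is too optimistic. Without regressors, a test of independent censoring needs $\exp\{\Theta(d^{2/3})\}$ observations against a fixed alternative, and $\exp\{\Theta(d^{4/5})\}$ if the study ends at a fixed time. There is consequently a range of $d$ in which the information bound gives a standard error of $n^{-1/2+o(1)}$, although no test can detect the dependence.

### 1.1 Related literature

Basu and Ghosh (1978) showed that the minimum and its cause identify a bivariate normal law. Deresa and Van Keilegom (2020) added a common parametric transformation, Czado and Van Keilegom (2023) treated parametric copulas, and Crommen et al. (2024) added a control function. D'Haen et al. (2024) enrich one margin with Laguerre polynomials. Deresa and Van Keilegom (2021) and Yu and Zhang (2024) allow one unknown transformation shared by both times. Other work obtains identification from covariates; see Heckman and Honoré (1989), Akhmedov (2026) and Tedesco (2026). These papers study identification and estimation in a fixed model. We know of no result that quantifies how identification deteriorates as the margins become more flexible.

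Our starting point is a linearization of the copula-graphic construction of Zheng and Klein (1995), in the differential form of Carrière (1995). It is related to the local sensitivity analysis of Siannis et al. (2005). Bickel and Doksum (1981) studied the cost of estimating a transformation without censoring. The link between analyticity in a strip and root-exponential approximation goes back to Hille (1940). The version for asymmetric weights needed here is proved with the potential theory of Saff and Totik (1997) and an overconvergence argument in the manner of Ostrowski.

### 1.2 Outline

Section 2 gives the model. Section 3 treats the information and the asymptotic variances, and Section 4 the testing problem. All proofs are in the Appendix.

## 2 The model

### 2.1 Model specification

Let $T^1,T^2$ be latent log-times and $C$ the logarithm of the administrative censoring time, possibly $+\infty$. We observe $Y=\min(T^1,T^2,C)$ and its cause. Let $U$ be the centred vector of the exogenous covariates, the treatment $Z$ and the control function $V=g_\gamma(W,Z)$, where $W$ contains the covariates and the instrument. The model is
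$$
\Lambda_{\theta_k}(T^k)=\mu_k+U^\top\beta_k+\epsilon_k,\qquad k=1,2. \tag{1}
$$
The coefficient of $Z$ is the causal effect $\alpha_k$. We treat $\gamma$ as known until Section 3.3, and assume:

- **(A1)** $(\epsilon_1,\epsilon_2)$ is centred normal with standard deviations $\sigma_1,\sigma_2>0$ and correlation $\rho\in(-1,1)$. This pair, $C$ and $(W,Z)$ are mutually independent.
- **(A2)** $U$ is bounded and has a nonsingular covariance matrix. The case without regressors is allowed.

Write $B$ for the matrix with columns $\beta_k/\sigma_k$, and call $(\mu_1,\mu_2,\sigma_1,\sigma_2,\rho)$ the *baseline parameter*.

We consider the family of Yeo and Johnson (2000), with $\theta\in[0,2]$, and the family
$$
\Lambda_\theta(y)=\int_0^y(1+\theta^{(1)}t+\dots+\theta^{(d)}t^d)^2\,dt,\qquad\theta\in\mathbb R^d. \tag{2}
$$
Every member of (2) is an increasing bijection of $\mathbb R$. The case $d=0$ is the model of Crommen et al. (2024). The case $d=1$ is comparable to the Yeo–Johnson family, whose derivative in $\theta$ at the identity is $y^2/2+O(|y|^3)$.

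### 2.2 Useful definitions and distributions

Let $\phi$ and $\bar\Phi=1-\Phi$ be the standard normal density and survival function. Put $r=\phi/\bar\Phi$ and $m(z)=r(z)-z$. Then $r'=rm$, and on the real line $m>0$ and $-1<m'<0$. With $s=(1-\rho^2)^{1/2}$, define
$$
u_k(y)=\frac{\Lambda_{\theta_k}(y)-\mu_k-U^\top\beta_k}{\sigma_k},\qquad
w_1=\frac{u_2-\rho u_1}{s},\qquad w_2=\frac{u_1-\rho u_2}{s}.
$$
Given $U$, and before administrative censoring, the sub-density of cause $k$ is
$$
f_k=g_ku_k',\qquad g_k=\phi(u_k)\bar\Phi(w_k).
$$
Let $S(y)=\int_y^\infty(f_1+f_2)$, $\lambda_k=f_k/S$ and $G(y)=P(C>y)$.

An infinitesimal change of the parameters is described by a pair $(\dot\rho,h)$, where $h=(h_1,h_2)$ is the change of $(u_1,u_2)$. The next lemma gives the change of transformations that hides a change of correlation.

**Lemma 1.** *For either family and each fixed $U$, the equation*
$$
s\eta'=(1-\eta)\,m(w_2)\,u_1'-\eta\,m(w_1)\,u_2' \tag{3}
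$$
*has a unique solution $\eta:\mathbb R\to(0,1)$. Put*
$$
h_1^*=\eta\,r(w_1)/s,\qquad h_2^*=(1-\eta)\,r(w_2)/s. \tag{4}
$$
*Then the score of $(\dot\rho,h)$ equals the score of $(0,h-\dot\rho h^*)$.*

The information for $\rho$ is therefore the squared distance from $h^*$ to the directions that the transformations and regression coefficients can produce.

## 3 Information and asymptotic variance

### 3.1 Nonsingularity

Willems et al. (2024) assume that their information matrix is nonsingular. For two latent times, the second-step part of this assumption always holds.

**Theorem 1.** *Under (A1)–(A2), the Fisher information of model (1) is nonsingular at every parameter value, both for the Yeo–Johnson family and for family (2).*

### 3.2 The exact rate

From now on we use family (2). For a scalar function of the parameters, let $\operatorname{var}_d(\cdot)$ denote its Cramér–Rao bound for one observation. We use two further assumptions:

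- **(A3)** The true values are $\theta_1=\theta_2=0$, and the times are labelled so that $\sigma_1\ge\sigma_2$.
- **(A4)** $\log G(y)=o(y^2)$ as $y\to\infty$. This includes $C\equiv\infty$.

Let $\zeta=2.8163\ldots$ be the smallest distance from the real axis to a zero of $\bar\Phi$; see Fettis et al. (1973). Define $\kappa>0$, $\vartheta\in(0,\pi/2)$ and $\omega$ by
$$
\kappa=\frac{\sigma_1/\sigma_2-\rho}{\sqrt{1-\rho^2}},\qquad
\tan\vartheta-\vartheta=\frac{\pi}{\kappa^2},\qquad
\omega=2\zeta\sqrt{\frac{\tan\vartheta}{\pi}}. \tag{5}
$$

**Theorem 2.** *Assume (A1)–(A3). Fix $\varepsilon>0$, $y\in\mathbb R$ and the laws of $U$ and $C$. The constants $M$ below do not depend on $d$ or $B$.*

*(i) For every baseline parameter, all $d\ge0$ and all $|B|\le1$,*
$$
1/\operatorname{var}_d(\rho)\le M\{e^{-(\omega-\varepsilon)\sqrt d}+|B|^2\}.
$$
*If $C$ is bounded above, $\omega$ may be replaced by any constant.*

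*(ii) Assume also (A4). For Lebesgue almost every baseline parameter there is a $b_0>0$ such that, for all $d\ge0$, $|B|\le b_0$ and $k=1,2$,*
$$
1/\operatorname{var}_d(\rho)\ge M^{-1}\{e^{-(\omega+\varepsilon)\sqrt d}+|B|^2\},
\qquad \operatorname{var}_d(\alpha_k/\sigma_k)\le M.
$$
*Moreover, the marginal survival probability $S_k(y)=\bar\Phi(u_k(y))$ satisfies*
$$
\Big|\operatorname{var}_d(S_k(y))^{1/2}-\phi(u_k(y))\,h_k^*(y)\operatorname{var}_d(\rho)^{1/2}\Big|\le M,
$$
*where $u_k$ and $h_k^*>0$ are evaluated at $U=0$.*

In the setting of (ii), $B=0$ gives $\log\operatorname{var}_d(\rho)\sim\omega\sqrt d$. The rate does not depend on $\mu_1$ or $\mu_2$. Appendix C shows that this limit also holds, under (A4), whenever the two margins are identical. For independent identical margins, $\tan\vartheta=4.4934\ldots$ is the first positive root of $\tan x=x$, and $\omega\approx6.74$. We have not determined whether any baseline parameter is truly exceptional.

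The causal effect is protected by a cancellation. A change of $\rho$ moves it by an amount of order $|B|$, while the standard deviation of $\rho$ is at most of order $1/|B|$.

### 3.3 The two-step estimator

Suppose that $\gamma$ is estimated with a square integrable influence function $\Psi(W,Z)$, and that $\nabla_\gamma g_\gamma$ is square integrable. The sandwich variance in Theorem 3 of Willems et al. (2024) then lies between $\operatorname{var}_d$ and $(1+M|B|^2)\operatorname{var}_d$, under (A1)–(A3) and uniformly in $d$ and $|B|\le1$ (Appendix C). Estimating the control function thus changes none of the orders in Theorem 2.

## 4 Testing for dependent censoring

Suppose now that there are no regressors and that $C\equiv\tau\in\mathbb R\cup\{\infty\}$. Let $\mathcal N_d$ be the set of observable laws given by (1)–(2) with $\rho=0$. Fix an observable law $P_0$ satisfying (A1) and (A3) with $\rho\ne0$. Let $n_d$ be the smallest sample size at which some test has level $0.05$ over $\mathcal N_d$ and power at least $0.8$ at $P_0$.

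**Theorem 3.** *For every such $P_0$ and $\tau$ there are constants $0<c<M$ such that, for all large $d$,*
$$
c\,d^{2/3}\le\log n_d\le M d^{2/3}\quad\text{if }\tau=\infty,\qquad
c\,d^{4/5}\le\log n_d\le M d^{4/5}\quad\text{if }\tau<\infty.
$$
*The same bounds hold for minus the logarithm of the total variation distance from $P_0$ to $\mathcal N_d$.*

The upper bounds are attained by a test that does not use $P_0$. Let $\hat F_k$ be the empirical cumulative incidence function of cause $k$, and $F_k^P$ its counterpart under a law $P$. The test rejects when
$$
\inf_{P\in\mathcal N_d}\max_k\sup_{y\le\tau}|\hat F_k(y)-F_k^P(y)|>2/\sqrt n. \tag{6}
$$

In this setting, a sample of size $n$ can therefore support of the order of $(\log n)^{3/2}$ shape parameters under complete follow-up, and $(\log n)^{5/4}$ otherwise. Theorems 2 and 3 together give the following.

**Corollary 1.** *Let $\tau=\infty$, $d_n/(\log n)^{3/2}\to\infty$ and $d_n/(\log n)^2\to0$. For almost every baseline parameter, $\operatorname{var}_{d_n}(\rho)/n=n^{-1+o(1)}$ at $P_0$. Yet the power at $P_0$ of any test of $\mathcal N_{d_n}$ exceeds its level by at most $o(1)$.*

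The proofs explain the discrepancy. The Fisher information requires a polynomial to stay close to $h^*$ far into the tails, where no data will be seen. A competing probability law only has to be accurate on an interval that carries nearly all the mass.

## Appendix

The constants $c,M>0$ may change from line to line. We use the following standard facts: $\bar\Phi(z)\sim\phi(z)/z$ as $z\to\infty$ with $\operatorname{Re}z\ge0$; $\bar\Phi(z)=1-\bar\Phi(-z)$; and the zeros of $\bar\Phi$ are simple, with exponent of convergence 2. In particular, on closed substrips of $|\operatorname{Im}z|<\zeta$, the functions $r$ and $m$ are analytic and $O(1+|z|)$, and $\operatorname{Re}m$ is bounded below. There $m(z)\sim1/z$ as $\operatorname{Re}z\to+\infty$.

### A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\phi_2=\phi(u_k)\phi(w_k)/s$ be the bivariate normal density at $(u_1,u_2)$. As functions of $(u_1,u_2,\rho)$,
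$$
\partial_kS=-g_k,\qquad \partial_\rho S=\phi_2,\qquad \partial_2g_1=-\phi_2,\qquad
\partial_\rho g_1=-\partial_1\phi_2=\phi_2w_2/s.
$$
The first-order changes are therefore
$$
\dot f_1=(g_1h_1)'+\phi_2\{h_1u_2'-h_2u_1'+\dot\rho\,w_2u_1'/s\},\qquad
\dot S=\dot\rho\,\phi_2-g_1h_1-g_2h_2, \tag{7}
$$
and symmetrically for $\dot f_2$.

The solution of (3) with $\eta(-j)=1/2$ stays in $[0,1]$ after time $-j$. A subsequential limit as $j\to\infty$ solves (3) on $\mathbb R$, and variation of constants shows that it lies in $(0,1)$. By (4), $g_1h_1^*=\phi_2\eta$ and $g_2h_2^*=\phi_2(1-\eta)$. Also $\phi_2'=-\phi_2(w_2u_1'+w_1u_2')/s$. Substituting $(1,h^*)$ in (7) gives $\dot S=0$ and
$$
\dot f_1=-\dot f_2=\frac{\phi_2}{s}\{s\eta'+\eta\,m(w_1)u_2'-(1-\eta)m(w_2)u_1'\}=0.
$$
The claim about scores follows by linearity.

For uniqueness, suppose that $(0,h)$ gives $\dot f_1=\dot f_2=0$ on a left half-line, and that $g_kh_k\to0$ at $-\infty$. Adding the two equations gives $g_2h_2=-g_1h_1$, and hence
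$$
(g_1h_1)'=-\phi_2\,(u_2'/g_1+u_1'/g_2)\,g_1h_1.
$$
Thus $|g_1h_1|$ is nonincreasing with limit zero at $-\infty$, so $h=0$. This applies to the difference of any two candidates for $h^*$. ∎

**Proof of Theorem 1.** Take a parameter direction with zero score. For almost every $U$ we have $\dot f_1=\dot f_2=0$ on a left half-line, since $G>0$ there.

For family (2), $h_k$ is a polynomial. For the Yeo–Johnson family and $y<0$, it lies in the span of
$$
1,\quad(1-y)^{2-\theta_k},\quad(1-y)^{2-\theta_k}\log(1-y),
$$
or of $1,\log(1-y),\log^2(1-y)$ when $\theta_k=2$. In all cases $g_kh_k\to0$ at $-\infty$, and $h_k$ is either zero or bounded away from zero near $-\infty$. The uniqueness argument above gives $h=\dot\rho h^*$ on a left half-line.

Now $w_1+w_2=(1-\rho)(u_1+u_2)/s\to-\infty$ and $0<h_k^*<r(w_k)/s$. So both $h_k^*$ are positive, while their minimum tends to zero. This forces $\dot\rho=0$, and then $h=0$. The constant function, $\Lambda_\theta$ and its derivatives in $\theta$ are linearly independent on the half-line. With (A2), the direction is therefore zero. ∎

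### B Weighted polynomial approximation

Let $Q(x)=q_\pm x^2/4$ for $\pm x\ge0$, where $0<q_-<q_+$. Put $D=q_+-q_-$, and define $\vartheta\in(0,\pi/2)$ and $\Omega$ by
$$
\tan\vartheta-\vartheta=\pi q_-/D,\qquad \Omega=(D\tan\vartheta/\pi)^{1/2}.
$$
Replacing $Q$ by $tQ$ multiplies $\Omega$ by $\sqrt t$. Also $\Omega\to\infty$ as $q_+\to\infty$, since then $\vartheta\asymp D^{-1/3}$. Write $\|F\|_Q=\sup_{\mathbb R}|F|e^{-Q}$ and $E_d(F;Q)=\min_{\deg p\le d}\|F-p\|_Q$.

**Lemma 2.** *Let $F$ be real on $\mathbb R$ and analytic in $|\operatorname{Im}z|<\zeta$, with at most exponential growth on each closed substrip.*

*(a) $\limsup d^{-1/2}\log E_d(F;Q)\le-\Omega\zeta$.*

*(b) Let $\operatorname{Im}z_0=\zeta$. Suppose that $F$ continues along all paths in a punctured disc about $z_0$, with at most power growth at $z_0$ in sectors of bounded angle, but does not extend analytically to $z_0$. Then $d^{-1/2}\log E_d(F;Q)\to-\Omega\zeta$.*

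**Proof.** *Step 1: the equilibrium measure.* We use the following facts for the convex field $Q$ (Saff and Totik, 1997, Chapters III–IV; Levin and Lubinsky, 2001, Chapter 2). There is a probability density $\psi$ on an interval $[e_-,e_+]$ such that
$$
L(z)=\int\log|z-t|\,\psi(t)\,dt+\text{const}
$$
equals $Q$ on that interval and is at most $Q$ on $\mathbb R$. With $\chi(t)=\{(t-e_-)(e_+-t)\}^{1/2}$,
$$
\int\frac{Q'}{\chi}=0,\qquad \int\frac{tQ'(t)}{\chi(t)}\,dt=\pi,\qquad
\psi(x)=\frac{\chi(x)}{\pi^2}\int\frac{Q'(t)-Q'(x)}{t-x}\,\frac{dt}{\chi(t)}.
$$
Moreover, since $dQ(x/\sqrt d)=Q(x)$, every polynomial of degree at most $d$ satisfies the Bernstein–Walsh inequality
$$
|p(z)|\le\|p\|_Q\exp\{dL(z/\sqrt d)\}. \tag{8}
$$

The first equation shows that $e_-<0<e_+$. Substitute $t=R(\cos\alpha-\cos\vartheta_0)$, $0\le\alpha\le\pi$, and put $K=D\vartheta_0+\pi q_-$. The three equations, the last at $x=0$, become
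$$
D\sin\vartheta_0=K\cos\vartheta_0,\qquad R^2K\sin^2\vartheta_0=4\pi,\qquad
\psi(0)=\frac{RK\sin\vartheta_0}{2\pi^2}.
$$
Hence $\vartheta_0=\vartheta$ and $\pi\psi(0)=\Omega$. The density $\psi$ is bounded and continuous, and
$$
L(x+iy)-L(x)=\tfrac12\int\log\Big(1+\frac{y^2}{(x-t)^2}\Big)\psi(t)\,dt.
$$
This difference lies in $[0,M|y|]$, and
$$
L(x+iy)=Q(x)+(\Omega+o(1))|y|\qquad\text{as }x+iy\to0. \tag{9}
$$

*Step 2: proof of (a).* Let $t_j$ be the $(j-\frac12)/d$ quantiles of $\psi$. The difference between $\sum_j\log|z-t_j|$ and $d\int\log|z-t|\psi(t)dt$ is at most the total variation of $t\mapsto\log|z-t|$ on the support. This is $O(\log d)$ when $z$ is at distance at least $1/d$ from the support. So a constant multiple $\Pi$ of $\prod_j(z-\sqrt d\,t_j)$ satisfies
$$
\log|\Pi(z)|=dL(z/\sqrt d)+O(\log d)
$$
at distance at least $d^{-1/2}$ from $\sqrt d\,[e_-,e_+]$. For real $x$ it follows that $|\Pi(x)|\le|\Pi(x+id^{-1/2})|\le d^Me^{Q(x)}$.

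Fix $b<\zeta$ and $\varepsilon>0$. Let $\mathcal R$ be the rectangle centred at zero with half-height $b$ and half-length $d^{3/4}$ or $d^{3/4}+2$. Choose $\varepsilon'>0$ small. On the part of $\partial\mathcal R$ with $|\operatorname{Re}z|\le\varepsilon'\sqrt d$, equation (9) and the bound $|F(z)|\le Me^{Q(\operatorname{Re}z)}$ give
$$
|F/\Pi|\le d^Me^{-(\Omega-\varepsilon)b\sqrt d}.
$$
On the rest of $\partial\mathcal R$ we have $L(z/\sqrt d)\ge c$ and $|F|\le e^{Md^{3/4}}$, so the same bound holds.

Let $p$ interpolate $F$ at the zeros of $\Pi$. Hermite's formula reads
$$
F(x)\mathbf 1\{x\in\mathcal R\}-p(x)=\frac{\Pi(x)}{2\pi i}\oint_{\partial\mathcal R}\frac{F(z)}{\Pi(z)(z-x)}\,dz.
$$
For each real $x$, use the rectangle whose vertical sides are at distance at least one from $x$. Outside it, $|F(x)|e^{-Q(x)}\le e^{-cd^{3/2}}$. Hence $\|F-p\|_Q\le d^Me^{-(\Omega-\varepsilon)b\sqrt d}$, which proves (a).

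*Step 3: proof of (b).* Let $p_d$ be best approximants. Apply (8), (9) and (a) to $p_{d+1}-p_d$ and sum. This gives
$$
|F-p_d|\le e^{\{\Omega(|\operatorname{Im}z|-\zeta)+o(1)\}\sqrt d},\qquad
|p_d|\le e^{\{\Omega(|\operatorname{Im}z|-\zeta)_++o(1)\}\sqrt d}, \tag{10}
$$
locally uniformly in the open strip and in $\mathbb C$, respectively.

For small $\varrho_0$, consider on the logarithmic surface at $z_0$ the sector
$$
\Sigma=\{z_0-i\varrho e^{i\alpha}:0<\varrho\le\varrho_0,\ |\alpha|\le3\pi/2\}.
$$
Its points lie below the line $\operatorname{Im}z=\zeta$ only when $|\alpha|<\pi/2$, where $F$ is the original branch. Choose an integer $j$ such that $(z-z_0)^jF$ is bounded on $\Sigma$. The functions
$$
\ell_d(z)=d^{-1/2}\log|(z-z_0)^j(F-p_d)(z)|-\Omega(\operatorname{Im}z-\zeta)
$$
are subharmonic. By (10), $\ell_d\le o(1)$ uniformly on $\Sigma$ and on compact subsets of $0\le\operatorname{Im}z<\zeta$.

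Suppose that $E_d\le e^{-(\Omega\zeta+\varepsilon)\sqrt d}$ along a subsequence. Then $\ell_d\le-\varepsilon+o(1)$ on compact real intervals. The two-constants theorem, in a rectangle of height $\zeta-\varrho_0/2$, gives $\ell_d\le-c$ on the arc $\varrho=\varrho_0$, $|\alpha|\le\pi/4$.

A cube root maps $\Sigma$ onto a half-disc. The harmonic measure of that arc is therefore at least $c\varrho^{1/3}$ at points with $|\alpha|\le\pi$ and small $\varrho$. At those points, uniformly in $\alpha$,
$$
\limsup d^{-1/2}\log|F-p_d|\le\Omega\varrho-c\varrho^{1/3}<0.
$$
So the subsequence converges uniformly on a full circle about $z_0$, and hence inside it. Its limit extends $F$ to $z_0$, a contradiction. ∎

### C Proof of Theorem 2

*Step 1: normalization.* Polynomials of a given degree are preserved by affine changes of time. We take as time variable the value $x$ of $w_1$ at $U=0$. Then, at $U=0$,
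$$
w_1=x,\qquad u_1'=1/\kappa,\qquad w_2=\nu x+\delta,\qquad
\delta=\frac{s(\mu_2-\mu_1)}{\sigma_1-\rho\sigma_2},
$$
where $\nu$ depends only on $\rho$ and $\sigma_1/\sigma_2$. The identity $u_1^2+w_1^2=u_2^2+w_2^2$ gives $\nu^2=1+u_1'^2-u_2'^2$. Hence $|\nu|\le1$, strictly if $\sigma_1>\sigma_2$.

A general $U$ shifts $(u_1,u_2)$ by the bounded vector $v=-B^\top U$. Write $h^*_v$ for the corresponding function (4). Uniformly in $v$, we have $-\frac12\log f_k\sim Q_k$ as $|x|\to\infty$, where
$$
Q_1(x)=\tfrac14(\kappa^{-2}x^2+x_+^2),\qquad Q_2(x)=\tfrac14\{u_2'^2x^2+(\nu x)_+^2\}.
$$
For $Q_1$, the constant of Appendix B satisfies $2\Omega\zeta=\omega$. Moreover, $Q_2$ dominates either $Q_1$ or its reflection.

*Step 2: the Fisher norm.* Let $N_U(h)^2$ be the conditional variance of the score of $(0,h)$. For $h$ and $h'$ of polynomial growth, we claim that
$$
c\sum_k\int(h_k'^2+h_k^2)f_kG\ \le\ N_U(h)^2\ \le\ M\sum_k\int\{h_k'^2+(1+x^2)h_k^2\}f_kG. \tag{11}
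$$

For the upper bound, use the counting process formula $N_U(h)^2=\sum_k\int(\dot\lambda_k/\lambda_k)^2f_kG$ (Andersen et al., 1993). Here
$$
\frac{\dot\lambda_1}{\lambda_1}=\frac{h_1'}{u_1'}+h_1\Big(\partial_1\log g_1+\frac{g_1}{S}\Big)+h_2\Big(\frac{g_2}{S}-\frac{\phi_2}{g_1}\Big).
$$
The functions $\partial_k\log g_k$, $\phi_2/g_k$ and $(\log f_k)'$ are $O(1+|x|)$. So is $g_k/S$, as one sees by integrating $f_k$ over $[x,x+1/(1+|x|)]$. The coefficient of $h_2$ is controlled by
$$
g_1(g_2/S)^2=g_2\,\frac{g_1}{S}\,\frac{g_2}{S},\qquad
g_1(\phi_2/g_1)^2=g_2\,\frac{\phi_2}{g_1}\,\frac{\phi_2}{g_2}.
$$
Cause 2 is symmetric.

For the lower bound, first let $h$ have compact support. Then $N_U(h)^2$ is minus the expected second derivative of the log-likelihood along $u+th$. The terms $\log u_k'$ and $\log\phi(u_k)$ contribute $(h_k'/u_k')^2+h_k^2$. The terms $\log\bar\Phi(w_k)$ and $\log S$ are concave in $u$ by Prékopa's theorem, so their contributions are nonnegative. Truncation and the upper bound extend the inequality to general $h$.

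Parameter directions correspond bijectively to triples $(\dot\rho,\dot B,p)$, where $p$ is a pair of polynomials of degree at most $d+1$. By Lemma 1, the information form is
$$
\mathcal I(\dot\rho,\dot B,p)=E\,N_U(p-\dot B^\top U-\dot\rho h_v^*)^2. \tag{12}
$$
The square root of $\operatorname{var}_d$ of a functional is the maximum of its derivative over $\mathcal I\le1$.

*Step 3: regularity of $h^*$.* Put $a_k=u_k'/s$. The bounded solution of (3) is
$$
\eta(x)=\int_{-\infty}^x a_1m(w_2(t))\exp\Big[-\int_t^x\{a_1m(w_2)+a_2m(w_1)\}\Big]dt. \tag{13}
$$
For $t\le x$ we have $m(w_1(t))\ge m(w_1(x))\ge c/(1+|x|)$. Since $|m'|\le1$, we may differentiate (13) in $v$. Together with (3), this shows that $h_v^*$ and its $x$-derivative are continuously differentiable in $v$, with derivatives bounded by a polynomial in $|x|$.

The coefficients of (3) are analytic in $|\operatorname{Im}z|<\zeta$ and $O(1+|z|)$ on closed substrips. Gronwall's inequality along vertical segments shows that the components of $h_0^*$, and their derivatives, satisfy the hypothesis of Lemma 2(a).

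*Step 4: proof of (i).* Fix $t<1$. Approximate $(h_{0,k}^*)'$ by Lemma 2(a), with $tQ_1$ or its reflection, and integrate from zero to obtain $p_k$. By (11) and Step 3,
$$
N_U(p-h_v^*)\le M\exp\{-(\sqrt t\,\omega/2-o(1))\sqrt d\}+M|B|.
$$
Insert $(1,0,p)$ in (12) and take $t$ close to one. If $C$ is bounded above, then $G$ vanishes on a right half-line, and we may take $q_+$, and hence $\Omega$, arbitrarily large.

*Step 5: a branch point.* Let $z_0$ be a zero of $\bar\Phi$ with $\operatorname{Im}z_0=\zeta$, and let $v=0$. We show that $\eta$ is multivalued around $z_0$ for almost every baseline parameter. We may assume $\sigma_1>\sigma_2$, so that $m(\nu z+\delta)$ is analytic near $z_0$.

Let $\Gamma$ run along the real axis from $-\infty$ to $\operatorname{Re}z_0$, rise to a small circle about $z_0$, go once around it, and return the same way. Put $K_\delta(z)=\exp\{a_1\int_0^zm(\nu t+\delta)dt\}$. The integrating factor of (3) is $r^{a_2}K_\delta$. By (13), the change of $\eta$ around $z_0$ is a nonzero multiple of
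$$
J(\delta)=\int_\Gamma r(z)^{a_2}K_\delta(z)\,m(\nu z+\delta)\,dz.
$$

The factor $r^{a_2}$ has Gaussian decay at $-\infty$, while $K_\delta$ grows at most exponentially there for $\delta$ near the real axis. So $J$ is analytic near every real $\delta$. As $\delta\to+\infty$, both $K_\delta(z)$ and $\delta\,m(\nu z+\delta)$ tend to one locally uniformly. On the negative axis they are bounded by $1$ and $M(1+|z|)^2$, respectively. Therefore
$$
\delta J(\delta)\to J_0(a_2),\qquad J_0(a)=\int_\Gamma r(z)^a\,dz.
$$

The function $J_0$ is analytic for $\operatorname{Re}a>0$, and $J_0(1)=-2\pi i$ because $r$ has residue $-1$. Its zeros are thus isolated. Whenever $a_2=(1-\rho\sigma_2/\sigma_1)^{-1}$ is not one of them, $J$ vanishes only at isolated values of $\delta$. Fubini's theorem proves the claim.

Fix a baseline parameter with $\sigma_1>\sigma_2$ and $J(\delta)\neq0$. The coefficients of (3) have at most a simple pole at $z_0$, so $\eta$ has at most power growth there. Hence Lemma 2(b) applies to $h_{0,1}^*=\eta r/s$.

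*Step 6: the contribution of the regressors.* Let $D_vh^*$ be the derivative of $h^*$ at zero shift in the direction $v$. We claim that it is not constant on $[0,1]$ unless $v=0$.

Suppose that it equals $(b_1,b_2)$ there. By (4), $h_1^*/r(w_1)+h_2^*/r(w_2)=1/s$. Differentiating gives
$$
\frac{sb_1}{r(w_1)}+\frac{sb_2}{r(w_2)}=\dot w_1m(w_1)\,\eta+\dot w_2m(w_2)(1-\eta),
$$
where the constant vector $(\dot w_1,\dot w_2)$ is an invertible linear function of $v$. Since $\eta$ is not meromorphic, $\dot w_1m(w_1)\equiv\dot w_2m(w_2)$. Only $m(w_1)$ has a pole at $z_0$, so $\dot w_1=\dot w_2=0$. This proves the claim.

By equivalence of norms in finite dimension, $\int_0^1|D_vh^*+b|^2\ge c(|v|^2+|b|^2)$ for all $v,b\in\mathbb R^2$. In (12), use the lower bound (11) on $[0,1]$ and the expansion $h_v^*=h_0^*+D_vh^*+o(|v|)$. Because $EU=0$, the term $p-\dot\rho h_0^*$ is orthogonal to the terms linear in $U$. By (A2), for $|B|\le b_0$ and all $d$,
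$$
\mathcal I\ge c\,(|\dot B|^2+\dot\rho^2|B|^2). \tag{14}
$$
This proves the bound for $\alpha_k/\sigma_k$, which is an entry of $B$.

*Step 7: the remaining claims of (ii).* By (A4), $f_kG\ge c\,e^{-2t'Q_k}$ for each $t'>1$. For $t>t'$, Sobolev's inequality bounds $\|F\|_{tQ_k}^2$ by $M\int(F'^2+F^2)e^{-2t'Q_k}$. Using (11), Step 3 and (14), we obtain for every $t>1$
$$
\|p_k-\dot\rho h_{0,k}^*\|_{tQ_k}\le M(\mathcal I^{1/2}+|\dot B|+|\dot\rho||B|)\le M\mathcal I^{1/2}. \tag{15}
$$
Thus $\mathcal I\ge c\,\dot\rho^2\{E_{d+1}(h_{0,1}^*;tQ_1)^2+|B|^2\}$. Lemma 2(b), with $t$ close to one, gives the lower bound on $1/\operatorname{var}_d(\rho)$.

The derivative of $S_k(y)$ is $-\phi(u_k(y))p_k(y)$. By (15), it differs from $-\phi(u_k(y))h_k^*(y)\dot\rho$ by at most $M\mathcal I^{1/2}$. Maximizing over $\mathcal I\le1$ completes the proof. ∎

*Identical margins.* If $B=0$ and the margins coincide, then $\eta=1/2$, and $h_{0,1}^*=r/(2s)$ has a pole at $z_0$. Convexity in (12) gives $\mathcal I\ge N_0(p-\dot\rho h_0^*)^2$. So under (A4), the conclusion of (15) and Lemma 2(b) apply again.

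*The two-step estimator.* Let $\dot l$ be the second-step score, $I$ its covariance matrix, and $\dot l_\gamma$ the derivative of the second-step log-likelihood in $\gamma$. Since $\dot l$ has mean zero given $(W,Z)$, the sandwich matrix equals
$$
I^{-1}+I^{-1}H\operatorname{Var}(\Psi)H^\top I^{-1},\qquad H=E(\dot l\,\dot l_\gamma^\top).
$$
By Cauchy–Schwarz, $|a^\top I^{-1}H|^2\le(a^\top I^{-1}a)\,E|\dot l_\gamma|^2$ for every vector $a$. A change of $\gamma$ perturbs $u$ by a constant of size $O(|B||\nabla_\gamma g_\gamma|)$, so (11) gives $E|\dot l_\gamma|^2\le M|B|^2$. This proves the claim of Section 3.3.

### D Proof of Theorem 3

We keep the time variable $x$ of Appendix C, and write $\tau$ for the end of follow-up on that scale. The functions $f_k,S,\lambda_k$ refer to the true model. Define
$$
H_k(x)=\int_{-\infty}^x\lambda_k,\qquad \tilde u_k=\bar\Phi^{-1}(e^{-H_k}).
$$
These give the equivalent independent model of Tsiatis (1975):
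$$
S=\bar\Phi(\tilde u_1)\bar\Phi(\tilde u_2),\qquad f_k=\phi(\tilde u_k)\,\bar\Phi(\tilde u_{3-k})\,\tilde u_k'. \tag{16}
$$
Since $\Phi(\tilde u_k)\ge\int_{-\infty}^xf_k$ and $\bar\Phi(\tilde u_k)\ge S$, we have $|\tilde u_k(x)|\le M(1+|x|)$.

A member of $\mathcal N_d$ is given by (16) with $\tilde u_k$ replaced by a polynomial $A_k$ such that $A_k'=P_k^2$. Here $\deg P_k\le d$, and $P_k$ does not vanish at the original time origin.

**Lemma 3.** *For some $\varepsilon>0$, the function $\tilde u_k$ is analytic on*
$$
\mathcal D_\varepsilon=\{x+iy:|y|<\varepsilon(1+x_-)\},\qquad x_-=\max(-x,0),
$$
*where it satisfies $\tilde u_k'\ne0$ and $|\tilde u_k(z)|\le M(1+|z|)$.*

**Proof.** We first show that, for small $\varepsilon$, the function $\log H_k$ is analytic on $\mathcal D_\varepsilon$ and
$$
0<|(\log H_k)'(x+iy)|\le M(1+x_-). \tag{17}
$$

As $z\to\infty$ with $|\arg(-z)|\le\pi/8$, we have $S\to1$ and $(\log\lambda_k)'\sim-az$ for some $a>0$. Dominated convergence in $H_k(z)=\int_0^\infty\lambda_k(z-t)dt$, after rescaling $t$ by $|z|$, gives $\lambda_k/H_k\sim-az$. This proves (17) in the left tail.

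Next let $\operatorname{Re}z\to+\infty$ with $|\operatorname{Im}z|\le1$. The ratio $f_1/f_2=u_1'r(w_2)/\{u_2'r(w_1)\}$ has a positive limit if $\nu>0$ and is $O(1/|z|)$ otherwise. Also $(\log f_2)'\sim-a'z$ for some $a'>0$, so the same argument gives $S\sim(f_1+f_2)/(a'z)$. Each $\lambda_k$ is therefore either bounded or asymptotic to a positive multiple of $z$. In both cases $|\lambda_k(x+iy)|\le MH_k(x)$. Hence $|H_k(x+iy)/H_k(x)-1|\le1/2$ for small $|y|$, which proves (17) in the right tail. Compactness covers the remaining range.

Now put $\xi(u)=\log\{-\log\bar\Phi(u)\}$, so that $\tilde u_k=\xi^{-1}(\log H_k)$. We have $\xi'>0$ on $\mathbb R$. In narrow sectors about the negative and positive axes, $\xi'(u)\sim-u$ and $\xi'(u)\sim2/u$, respectively. So for every real $u_0$,
$$
|\xi'(u)/\xi'(u_0)-1|\le1/2\qquad\text{when }|u-u_0|\le c(1+|u_0|).
$$
On this disc $\xi$ is univalent, and its image contains the disc of radius $c'\{1+\xi(u_0)_-\}$ about $\xi(u_0)$.

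Take $u_0=\tilde u_k(x)$. Then $1+\xi(u_0)_-\ge c(1+x_-)^2$, while (17) gives $|\log H_k(x+iy)-\log H_k(x)|\le M\varepsilon(1+x_-)^2$ on $\mathcal D_\varepsilon$. For small $\varepsilon$, the composition is therefore defined and has the stated properties. ∎

*Step 1: the lower bound on $n_d$.* For large $L$, put
$$
I_L=[-L,L],\quad \iota_L=L^{-1}\quad(\tau=\infty);\qquad
I_L=[-L,\tau],\quad \iota_L=L^{-1/2}\quad(\tau<\infty).
$$
For small $c$, the Bernstein ellipse of $I_L$ with parameter $e^{c\iota_L}$ lies in $\mathcal D_{\varepsilon/2}$. In the first case its semi-minor axis is $O(c)$. In the second, its points satisfy $|\operatorname{Im}\sqrt{\tau-z}|=O(c)$.

By Lemma 3, $(\tilde u_k')^{1/2}$ is analytic and polynomially bounded there. Bernstein's theorem gives a real polynomial $P_k$ of degree at most $d$ within $L^Me^{-cd\iota_L}$ of it on $I_L$. After an arbitrarily small perturbation, $P_k$ does not vanish at the time origin. Let $A_k$ be the primitive of $P_k^2$ that agrees with $\tilde u_k$ at $-L$.

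Choose $L$ so that $d\iota_L=L^2$. This gives $L^2=d^{2/3}$ in the first case and $L^2=d^{4/5}$ in the second. By (16), the sub-densities of the null law defined by $(A_1,A_2)$ are within $e^{-cL^2}$ of $f_1,f_2$ on $I_L$. The same holds for the probability of censoring when $\tau<\infty$.

Under $P_0$, the complement of $I_L$ has probability at most $e^{-cL^2}$. Both laws have total mass one, so their total variation distance is at most $e^{-c'L^2}$. For $n$ observations it is at most $ne^{-c'L^2}$. This proves the lower bounds, and also the testing claim of Corollary 1.

*Step 2: reduction of the upper bound.* Let $\Delta_d$ be the infimum in (6) with $\hat F_k$ replaced by $F_k^{P_0}$. It is at most the total variation distance. By the Dvoretzky–Kiefer–Wolfowitz inequality, test (6) has level at most $4e^{-8}$, and power at least $1-4e^{-8}$ once $n>16/\Delta_d^2$. It remains to show that $-\log\Delta_d$ is $O(d^{2/3})$ or $O(d^{4/5})$, respectively.

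Suppose not. Along a sequence of $d$, there are then null laws within distance $e^{-t}$ of $P_0$, where $t/d^{2/3}\to\infty$ or $t/d^{4/5}\to\infty$, respectively. Let $A_k$ be their polynomials, of degree at most $2d+1$.

Fix a compact interval $I$ to the left of $\tau$. Integration by parts in $H_k=\int dF_k/S$ shows that the cumulative hazards differ by $O(e^{-t})$ on $I$. Hence
$$
\sup_I|A_k-\tilde u_k|\le Me^{-t}. \tag{18}
$$

Put $L=c\sqrt t$ with $c$ small. Then $\Phi(A_k(-L))\ge F_k^{P_0}(-L)-e^{-t}\ge e^{-ML^2}$. At the right endpoint of $I_L$, similarly, $\bar\Phi(A_k)\ge S-2e^{-t}\ge e^{-ML^2}$. Since $A_k$ is increasing, $|A_k|\le ML$ on $I_L$. The Green function of $\mathbb C\setminus I_L$ is $O(\iota_L)$ on compact sets. Bernstein's growth inequality therefore gives
$$
|A_k(z)|\le ML\,e^{O(d\iota_L)}=e^{o(t)}\qquad\text{locally uniformly in }\mathbb C. \tag{19}
$$

Apply the two-constants theorem to (18) and (19) along a chain of discs. It shows that $A_k\to\tilde u_k$ uniformly along every path from $I$ on which $\tilde u_k$ can be continued analytically.

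*Step 3: the contradiction.* The function $e^{-H_k}$ continues, without vanishing, along every path that avoids the zeros of the entire function $S$. Its branches take the value one at only countably many points. The function $\bar\Phi$ has no critical points, and its only finite asymptotic values are $0$ and $1$. It is therefore a covering over $\mathbb C\setminus\{0,1\}$.

It follows that, for all but countably many $R>0$, the function $\tilde u_k$ continues along the real axis to $R$ and then once around $|z|=R$. By Step 2, the polynomials $A_k$ converge uniformly on these circles, and hence inside them. So $\tilde u_1$ and $\tilde u_2$ are entire.

Edrei and Fuchs (1964) proved the following. If the zeros of an entire function $f$ have a positive exponent of convergence, and $g$ is entire and not a polynomial, then the zeros of $f\circ g$ have an infinite exponent of convergence. By (16), the zeros of $\bar\Phi\circ\tilde u_k$ are among those of $S$, which has order at most two. Hence $\tilde u_k$ is a polynomial. It grows at most linearly on $\mathbb R$, so it is affine.

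Now (16) says that a bivariate normal law with $\rho\ne0$ has the same sub-densities on $\mathbb R$ as an independent normal pair. This contradicts the identification theorem of Basu and Ghosh (1978). ∎
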